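\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[left=1.25in, right=1.25in, top=.9in, bottom=.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\veb}{\ve b}
\newcommand{\ved}{\ve d}
\newcommand{\veg}{\ve g}
\newcommand{\veh}{\ve h}
\newcommand{\ver}{\ve r}
\newcommand{\vet}{\ve t}
\newcommand{\veu}{\ve u}
\newcommand{\vev}{\ve v}
\newcommand{\vew}{\ve w}
\newcommand{\vex}{\ve x}
\newcommand{\vey}{\ve y}
\newcommand{\vez}{\ve z}
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{A Dimension Count for the Polyhedral Model of the Set of Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
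Borgwardt and Viss showed that the circuits of a pointed polyhedron, in any representation, correspond to the extreme rays of an explicit cone, apart from at most one trivial ray per inequality. Their theorem turns the search for a steepest-descent circuit into a linear program.

In this paper, we give a short, self-contained proof. One application of the rank--nullity theorem writes the dimension of a face of the cone as a sum of two nonnegative integers. The two families of extreme rays are the two ways in which this sum can equal one. Both directions of the theorem follow at once, and no sign-compatible circuit has to be constructed.

The same count determines exactly which trivial rays are extreme and which circuits are adjacent in the model.
\end{abstract}

\section{Introduction}

Rockafellar \cite{r-69} studied the support-minimal vectors of a linear subspace under the name \textit{elementary vectors}, and Graver \cite{g-75} showed that they suffice to test optimality in a linear program. In the setting of polyhedra they are called \textit{circuits} (Definition~\ref{def:circuits}). They supply the step directions of circuit walks and of circuit augmentation algorithms \cite{bfh-15,dkk-26}.

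To make these directions accessible to computation, Borgwardt and Viss \cite{bv-18} associate with a pointed polyhedron $P = \{ \vex \in \R^n \colon A \vex = \veb, B \vex \leq \ved \}$ with $m_B$ inequalities the cone
\begin{align*}
C_{A,B} = \{(\vex, \vey^+, \vey^-) \in \R^{n + 2m_B} \colon A\vex = \ve0, \ B\vex = \vey^+ - \vey^-, \ \vey^+, \vey^- \geq \ve0\}.
\end{align*}
Their main theorem \cite[Theorem~3]{bv-18} lists the extreme rays of this cone: one for each circuit of $P$, and at most $m_B$ further rays with $\vex = \ve0$. Their methods for enumerating and optimizing over circuits rest on this list. We derive it by computing the dimension of one vector space.

\subsection{Earlier Proofs}

The proof in \cite{bv-18} starts from two quoted or tacitly used facts: a pointed polyhedral cone is generated by its extreme rays, and these rays can be recognized by comparing zero sets of vectors in the cone \cite{fp-96}. It then treats the two directions separately. Circuits are shown to give extreme rays by an elimination step and a comparison of signs. For the converse, an index at which $\vey^+_i$ and $\vey^-_i$ are both positive is handled according to whether $\vey^+_i > \vey^-_i$, $\vey^+_i < \vey^-_i$, or $\vey^+_i = \vey^-_i$. If there is no such index and $\vex$ is not a circuit direction, a circuit $\veg$ with $\supp(B\veg) \subsetneq \supp(B\vex)$ is used to shrink the support of $(\vey^+,\vey^-)$.

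This last step requires $B\veg$ to agree in sign with $B\vex$, which is left implicit in the arXiv version of \cite{bv-18}. An arbitrary circuit of smaller support does not suffice: if $A = (1 \ \ 1 \ \ {-1})$, $B$ is the identity, and $\vex = (1,1,2)$, then neither of the circuits $\pm(1,-1,0)$ works. A suitable circuit does exist, by the conformal decomposition theorem of Rockafellar \cite{r-69}.

The closest predecessor of the theorem is due to Gagneur and Klamt \cite{gk-04}. They split the reversible reactions of a metabolic network, match the support-minimal vectors before and after splitting up to so-called two-cycles, and identify those of the split network with extreme rays. M\"uller and Regensburger \cite{mr-16} give short proofs of conformal decomposition and of the equivalence of support-minimality and extremality in the intersection of a subspace with an orthant. To apply this equivalence to $C_{A,B}$, one must still compare minimal supports before and after splitting. More recently, Dadush, Kober, and Koh \cite[Lemma~7]{dkk-26} proved the direction from vertices to circuits for a weighted standard form model, again using conformal decomposition.

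\subsection{Main Results}

We work in the linear space $L(\ver)$ defined by the constraints that are tight at a vector $\ver = (\vex,\vey^+,\vey^-)$ of $C_{A,B}$. Vectors of this space are free of sign restrictions, so its dimension can be read off directly. If $I$ is the union and $J$ the intersection of the supports of $\vey^+$ and $\vey^-$, then
\begin{align*}
\dim L(\ver) = \dim \{\veu \in \ker(A) \colon \supp(B\veu) \subseteq I\} + |J|.
\end{align*}
The vector $\ver$ is extreme exactly when the left-hand side is $1$. The solution $1+0$ gives the circuits, and the solution $0+1$ gives the trivial rays. This equation replaces the separate arguments for the two directions, the three-way comparison of $\vey^+_i$ with $\vey^-_i$, and the choice of a sign-compatible circuit.

In Section~\ref{sec:tests}, we recall that circuits and extreme rays are both recognized by a subspace being a line (Lemmas~\ref{lem:circuit} and~\ref{lem:ray}). These facts are classical; we prove them in a few lines each, so that the argument depends on no cited result. Section~\ref{sec:model} contains the count and the proof of the theorem of Borgwardt and Viss, with an exact description of the trivial extreme rays (Theorem~\ref{thm:rays}). Its version for polytopes follows (Corollary~\ref{cor:vertices}). In Section~\ref{sec:faces}, we apply the count to faces of higher dimension.

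The idea behind the count is familiar from matroid theory, where adding a parallel copy of an element raises the nullity of a set by one. Rank tests are also a standard tool for elementary modes and extreme pathways \cite{jtsb-10}. Our contribution is the observation that one such count yields the whole theorem.

\section{Circuits and Extreme Rays}\label{sec:tests}

Throughout, $A \in \R^{m_A \times n}$ and $B \in \R^{m_B \times n}$, and $P = \{ \vex \in \R^n \colon A \vex = \veb, B \vex \leq \ved \}$ is pointed. We use this assumption only in the form $\rank\binom{A}{B} = n$, which says that $B$ is injective on $\ker(A)$.

\subsection{A Dimension Test for Circuits}

\begin{definition}[\cite{bfh-15,bv-18}]\label{def:circuits}
A nonzero $\veg \in \ker(A)$ is a \textit{circuit direction} of $P$ if no nonzero $\veu \in \ker(A)$ satisfies $\supp(B\veu) \subsetneq \supp(B\veg)$. The set of \textit{circuits} $\mathcal{C}(A,B)$ contains one representative of each circuit direction up to positive scaling.
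\end{definition}

\noindent For rational data, it is customary to choose representatives with coprime integer entries. The choice plays no role below. For $I \subseteq \{1,\dots,m_B\}$, define the subspace
\begin{align*}
K(I) := \{\veu \in \ker(A) \colon \supp(B\veu) \subseteq I\}.
\end{align*}
In this notation, the usual rank test for circuits (see, e.g., \cite[Lemma~1]{bv-18}) reads as follows.

\begin{lemma}\label{lem:circuit}
Let $\vex \in \ker(A) \setminus \{\ve0\}$ and $I := \supp(B\vex)$. Then $\vex$ is a circuit direction if and only if $\dim K(I) = 1$.
\end{lemma}
\begin{proof}
If $\dim K(I) = 1$, then $K(I)$ consists of the multiples of $\vex$, so no smaller support occurs. Otherwise $\dim K(I) \geq 2$. Since $B\vex \neq \ve0$, we may pick $i \in I$, and the single equation $(B\veu)_i = 0$ has a nonzero solution $\veu \in K(I)$. It satisfies $\supp(B\veu) \subsetneq I$.
\eoproof
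\end{proof}

\subsection{A Dimension Test for Extreme Rays}

Abbreviate $\vey := (\vey^+,\vey^-)$, and let $W$ be the space of all $(\vex,\vey)$ with $A\vex = \ve0$ and $B\vex = \vey^+ - \vey^-$. Thus $C_{A,B} = \{(\vex,\vey) \in W \colon \vey \geq \ve0\}$. As $B$ is injective on $\ker(A)$, a vector of $W$ is determined by its $\vey$-part. In particular, $C_{A,B}$ is pointed.

A nonzero $\ver \in C_{A,B}$ is an \textit{extreme ray} if $\ver = \ver' + \ver''$ with $\ver',\ver'' \in C_{A,B}$ forces $\ver'$ and $\ver''$ to be multiples of $\ver$. Extreme rays that differ by a positive factor are identified. For $\ver = (\vex,\vey) \in C_{A,B}$, define the subspace
\begin{align*}
L(\ver) := \{(\veu,\vev) \in W \colon \supp(\vev) \subseteq \supp(\vey)\},
\end{align*}
which contains $\ver$. The next lemma is the textbook rank test for extreme rays together with Minkowski's theorem \cite[Chapter~8]{s-86}. Its proof is a two-sided form of the usual support reduction, as found in \cite{mr-16,r-69}.

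\begin{lemma}\label{lem:ray}
A nonzero $\ver \in C_{A,B}$ is an extreme ray if and only if $\dim L(\ver) = 1$. Every nonzero $\ver \in C_{A,B}$ is a sum of extreme rays.
\end{lemma}
\begin{proof}
Let $\ver = (\vex,\vey)$. If $\ver = \ver' + \ver''$ in $C_{A,B}$, then $\ver',\ver'' \in L(\ver)$ by nonnegativity. Hence $\ver$ is extreme if $\dim L(\ver) = 1$.

Otherwise, take $\vew = (\veu,\vev) \in L(\ver)$ that is not a multiple of $\ver$. Then $\vev$ is not a multiple of $\vey$, so the minimum $\alpha$ and the maximum $\beta$ of the ratios $\vev_k/\vey_k$, $k \in \supp(\vey)$, satisfy $\alpha < \beta$. In
\begin{align*}
(\beta - \alpha)\,\ver = (\vew - \alpha\ver) + (\beta\ver - \vew),
\end{align*}
both summands lie in $C_{A,B}$, are not multiples of $\ver$, and have $\vey$-parts of strictly smaller support. So $\ver$ is not extreme, and the second claim follows by induction on $|\supp(\vey)|$.
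\eoproof
\end{proof}

\section{The Extreme Rays of the Polyhedral Model}\label{sec:model}

We now prove \cite[Theorem~3]{bv-18}. The original statement asserts that $T'$ below is some subset of $T$; the proof also tells us which one. We write $\ve e_i$ for the $i$-th unit vector of $\R^{m_B}$ and take maxima of vectors componentwise.

\begin{theorem}\label{thm:rays}
If $P = \{ \vex \in \R^n \colon A \vex = \veb, B \vex \leq \ved \}$ is pointed, then $C_{A,B}$ is a pointed cone generated by its extreme rays. These rays form the set $S \cup T'$, where:
\begin{enumerate}
\item $S := \{ (\veg, \max\{B\veg,\ve0\}, \max\{-B\veg,\ve0\}) \colon \veg \in \mathcal{C}(A,B)\}$ has one element for each circuit of $P$.
\item $T'$ consists of those members $\vet_i := (\ve0,\ve e_i,\ve e_i)$ of $T := \{\vet_1,\dots,\vet_{m_B}\}$ for which $K(\{i\}) = \{\ve0\}$. In particular, $|T'| \leq m_B$.
\end{enumerate}
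\end{theorem}

\begin{proof}
Pointedness and generation were shown in Section~\ref{sec:tests}. To find the extreme rays, let $\ver = (\vex,\vey^+,\vey^-) \in C_{A,B}$ be nonzero, and set
\begin{align*}
I := \supp(\vey^+) \cup \supp(\vey^-), \qquad J := \supp(\vey^+) \cap \supp(\vey^-).
\end{align*}
Consider the projection $(\veu,\vev^+,\vev^-) \mapsto \veu$ on $L(\ver)$. Its image is $K(I)$, because $B\veu$ is supported in $I$ exactly when it is the difference of a vector supported in $\supp(\vey^+)$ and a vector supported in $\supp(\vey^-)$. Its kernel consists of the vectors $(\ve0,\vez,\vez)$ with $\supp(\vez) \subseteq J$. By the rank--nullity theorem,
\begin{align}\label{eq:count}
\dim L(\ver) = \dim K(I) + |J|.
\end{align}
By Lemma~\ref{lem:ray}, $\ver$ is extreme if and only if this sum equals $1$.

If $J = \emptyset$, then $\vey^\pm = \max\{\pm B\vex,\ve0\}$, so $\vex \neq \ve0$ and $I = \supp(B\vex)$. By Lemma~\ref{lem:circuit}, the sum equals $1$ exactly when $\vex$ is a circuit direction. The extreme rays with $J = \emptyset$ are therefore those of $S$.

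If $J \neq \emptyset$, the sum equals $1$ exactly when $J = \{i\}$ for some $i$ and $K(I) = \{\ve0\}$. As $\vex \in K(I)$, this forces $\vex = \ve0$ and $\vey^+ = \vey^-$, so $\ver$ is a positive multiple of $\vet_i$. Since $\vet_i$ has $I = J = \{i\}$, the extreme rays with $J \neq \emptyset$ are those of $T'$.
\eoproof
\end{proof}

Thus $\vet_i$ fails to be extreme exactly when some $\veu \in \ker(A)$ satisfies $B\veu = \ve e_i$. In standard form, this means that column $i$ of $A$ is zero, a special case noted in the proof of \cite[Corollary~2]{bv-18}. Normalizing the rays gives the version of the theorem for polytopes \cite[Theorem~4]{bv-18}.

\begin{corollary}\label{cor:vertices}
The set $P_{A,B} := \{(\vex,\vey) \in C_{A,B} \colon \|\vey\|_1 = 1\}$ is a polytope. Its vertices are the vectors of $S \cup T'$, scaled so that $\|\vey\|_1 = 1$.
\end{corollary}
\begin{proof}
On $C_{A,B}$, the norm $\|\vey\|_1$ is the linear function $\sum_k \vey_k$, which is positive except at the origin. Hence $P_{A,B}$ is a hyperplane section that meets each ray of the cone once, and its vertices are the points at which it meets the extreme rays. It is bounded because $\vey$ is bounded and determines $\vex$ linearly.
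\eoproof
\end{proof}

\section{Applications of the Dimension Count}\label{sec:faces}

Equation~\eqref{eq:count} holds whether or not $\ver$ is extreme. The smallest face of $C_{A,B}$ containing $\ver$ is $C_{A,B} \cap L(\ver)$, and it contains a neighborhood of $\ver$ in $L(\ver)$. Its dimension is therefore $\dim K(I) + |J|$. In particular, we can tell when two circuits are joined by an edge of $P_{A,B}$, which is relevant to the pivoting methods for circuit enumeration suggested in \cite{bv-18}.

\begin{corollary}\label{cor:edges}
Two linearly independent circuits $\veg,\veh \in \mathcal{C}(A,B)$ give adjacent vertices of $P_{A,B}$ if and only if $(B\veg)_i (B\veh)_i \geq 0$ for all $i$ and $\dim K(\supp(B\veg) \cup \supp(B\veh)) = 2$.
\end{corollary}
\begin{proof}
The two vertices are adjacent if and only if the smallest face of $C_{A,B}$ containing their sum $\ver$ has dimension $2$. For this $\ver$, we have $I = \supp(B\veg) \cup \supp(B\veh)$ and $J = \{i \colon (B\veg)_i (B\veh)_i < 0\}$. Since $\veg,\veh \in K(I)$, we know that $\dim K(I) \geq 2$. So the sum in \eqref{eq:count} equals $2$ exactly when $J = \emptyset$ and $\dim K(I) = 2$.
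\eoproof
\end{proof}

\end{document}
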